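# One Window, One Step: A Short Proof of the Residual-to-State Bound for Learning with Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much analysis does it take to show that a learner stays stable when its inputs come and go? Pylorof and Garcia (2026) prove that, under windowed excitation, the parameter error of their observability-aware update decays geometrically up to a multiple of a residual mismatch. We derive their bound from a single inequality, whose proof is an expansion of a square and one use of Cauchy–Schwarz. Following an idea from the analysis of shuffled gradient methods, we treat a whole window as one implicit step. The argument recovers the full statement, including its explicit constants. It also allows larger step sizes and gives a faster rate and a smaller gain.

## 1 Introduction

When features are missing during training, each sample moves the parameters along only a few directions, and contraction can be expected only over windows of samples. The main result of Pylorof and Garcia (2026, Proposition 1) makes this precise for a preconditioned gradient update. Suppose that the update directions excite the parameter space over every window of length $T$, that a residual mismatch is bounded by $\overline\delta$, and that the step size is small. Then the parameter error satisfies

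$$
\|e_t\|\le A\,q^{\lfloor t/T\rfloor}\|e_0\|+L\overline\delta,\qquad q\in(0,1),\quad t\ge0. \tag{1}
$$

The original proof has three layers. It first establishes one-step dissipation inequalities. It then uses them to bound the drift of the error and to obtain coercivity along the moving trajectory. Finally, it estimates the growth of the error between window endpoints.

In this work, we replace all three layers by one inequality, Lemma 2 below. We expand the squared error once per window, around the *last* iterate. The quadratic form that the excitation assumption controls then appears directly, and the cost of the drift cancels against another term of the same expansion. The inequality also holds on incomplete windows, so intermediate times need no separate estimate. All proofs are in Appendix A, and they rely on no result from the original paper or elsewhere.

## 2 An idealized window, and a prototypic estimate

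A special case motivates the argument. Consider updates $e_{j+1}=e_j-\eta r_j\psi_j$ for $s\le j<t$, with $\sum_j\psi_j\psi_j^{\mathsf T}\succeq\mu I$. Imagine that each residual $r_j$ were evaluated at the final error, so that it equals $z_j:=\psi_j^{\mathsf T}e_t$. The window would then be one implicit gradient step,

$$
\Big(I+\eta\sum_j\psi_j\psi_j^{\mathsf T}\Big)e_t=e_s,
$$

and contraction would be immediate.

The actual residuals are evaluated earlier and contain a mismatch. The identity

$$
2r_jz_j=z_j^2+r_j^2-(r_j-z_j)^2
$$

accounts for both effects. Summed over the window, its first term gives contraction and its last term is the price of the idealization. The learner moves only in proportion to its residuals, so the middle term covers the part of that price caused by motion. Only the mismatch remains.

## 3 Stability analysis

### 3.1 Closed-loop error dynamics

A model with parameters $w_t\in\mathbb R^d$ makes a scalar prediction $\hat y_t$ from a masked input. Let $g_t:=\nabla_w\hat y_t$ be its sensitivity, $r_t:=\hat y_t-y_t$ its residual, and $\ell_t$ the loss. For $\beta\in(0,1)$ and $\epsilon,\eta>0$, the update is

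$$
S_t=\beta S_{t-1}+(1-\beta)g_tg_t^{\mathsf T},\qquad B_t=S_t+\epsilon I,\qquad w_{t+1}=w_t-\eta B_t^{-1}\nabla_w\ell_t,
$$

with $S_{-1}=0$. Given a reference parameter $w^*$, write

$$
e_t:=w_t-w^*,\qquad V_t:=\|e_t\|^2,\qquad P_t:=B_t^{-1},\qquad \psi_t:=P_tg_t .
$$

The assumptions and their numbering are those of Pylorof and Garcia.

**Assumption 1 (bounded sensitivity).** For some $G>0$, $\|g_t\|\le G$ for all $t$.

**Assumption 2 (sector condition).** We have $\partial\ell_t/\partial\hat y_t=\phi(r_t)$, where, for some $m,M>0$ and all real $z$, $mz^2\le z\phi(z)\le Mz^2$ and $|\phi(z)|\le M|z|$.

**Assumption 3 (bounded mismatch).** We have $r_t=\psi_t^{\mathsf T}e_t+\delta_t$ with $|\delta_t|\le\overline\delta$ for all $t$.

**Assumption 4 (raw excitation).** For some $\lambda_g>0$, $\sum_{j=t-T+1}^{t}g_jg_j^{\mathsf T}\succeq\lambda_gI$ for all $t\ge T-1$.

**Assumption 5 (effective excitation).** For some $\mu>0$, $\sum_{j=t-T+1}^{t}\psi_j\psi_j^{\mathsf T}\succeq\mu I$ for all $t\ge T-1$.

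Set $a_t:=\eta\phi(r_t)/r_t$, or $a_t:=\eta m$ if $r_t=0$. By the chain rule and Assumption 2, the error obeys

$$
e_{t+1}=e_t-a_tr_t\psi_t,\qquad \eta m\le a_t\le\eta M. \tag{2}
$$

### 3.2 Residual-to-state boundedness

The first lemma collects what is needed about the preconditioner. Both parts are observations of Pylorof and Garcia, which we reprove. Part (b) is needed only when Assumption 4 is used in place of Assumption 5.

**Lemma 1 (properties of the metric).** *Let Assumption 1 hold, and put $\underline b:=\epsilon$ and $\overline b:=\epsilon+G^2$.*

*(a) For all $t$, $\underline bI\preceq B_t\preceq\overline bI$. In particular, $\|\psi_t\|\le K:=G/\underline b$.*

*(b) Let $\nu_T:=\sup_{t\ge T-1}\big(\sum_{j=t-T+1}^t\|P_j-P_t\|^2\big)^{1/2}$. If Assumption 4 holds and $G\nu_T<\sqrt{\lambda_g}/\overline b$, then Assumption 5 holds with $\mu=(\sqrt{\lambda_g}/\overline b-G\nu_T)^2$.*

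*Proof.* See Appendix A.1.

The next lemma is the only estimate we make on the dynamics.

**Lemma 2 (one window as one step).** *Let Assumptions 1–3 hold, and let*

$$
0<\eta MTK^2\le 1/\sqrt2. \tag{3}
$$

*Then, whenever $0\le s\le t\le s+T$,*

$$
V_t+\eta m\sum_{j=s}^{t-1}(\psi_j^{\mathsf T}e_t)^2\le V_s+2\eta MT\,\overline\delta^{\,2}. \tag{4}
$$

*Proof.* See Appendix A.2.

Every term of the sum in (4) contains the same vector $e_t$. Assumption 5 therefore applies to it directly.

**Proposition 1 (windowed residual-to-state bound).** *Let Assumptions 1–3 and condition (3) hold. Suppose also that either Assumption 5 or the hypotheses of Lemma 1(b) hold. Then, for all $t\ge0$,*

$$
\boxed{\;\|e_t\|^2\le(1+\eta m\mu)^{-\lfloor t/T\rfloor}\|e_0\|^2+\frac{2MT}{m\mu}\,\overline\delta^{\,2}.\;} \tag{5}
$$

*In particular, (1) holds with*

$$
A=1,\qquad q=(1+\eta m\mu)^{-1/2},\qquad L=\sqrt{\frac{2MT}{m\mu}}.
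$$

*Proof.* See Appendix A.3.

### 3.3 Recovering the original constants

In terms of $K$, the step size condition of Pylorof and Garcia reads

$$
0<\eta<\min\Big\{\frac{m}{2M^2K^2},\ \frac{\mu m}{4K^4M^2T^2},\ \frac{8}{m\mu}\Big\}. \tag{6}
$$

Under it, they obtain (1) with the constants

$$
q_0=\sqrt{1-\alpha\theta},\qquad A_0=1+\eta KM\sqrt{\frac T{\alpha_0}},\qquad L_0=A_0\sqrt{\frac{\alpha\zeta+(\alpha_0+\gamma_0)T}{\alpha\theta}}+\eta KMT\sqrt{\frac{\gamma_0}{\alpha_0}},
$$

where

$$
\alpha_0=2\alpha=\frac{\eta m}2,\qquad \gamma_0=\frac{\eta M^2}m,\qquad \theta=\frac\mu2-\frac{2\eta K^4M^2T^2}{m},\qquad \zeta=\frac{2\eta^2K^4M^4T^3}{m^2}.
$$

We list these quantities only for comparison. The proof of (5) uses none of them.

**Corollary 1 (the original statement).** *Proposition 1 applies whenever (6) is assumed in place of (3). In that case $q\le q_0<1$, $A\le A_0$ and $L\le L_0/2$. Hence (1) also holds with $q_0,A_0,L_0$.*

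*Proof.* See Appendix A.4.

The same computation shows that the step size limit in (3) is at least $2\sqrt2\,dM/m$ times the limit in (6).

### 3.4 Special cases and scope boundaries

**Variants of the statement.** Pylorof and Garcia also apply their result on a finite-dimensional invariant subspace containing the error trajectory. Our proof applies unchanged after restriction to that subspace. They also allow a sharper lower bound $\underline b$ on $B_t$ when the analysis starts after the first window. This is covered too, because $\underline b$ enters our argument only through $\|\psi_t\|\le K$.

**Squared loss.** Here $m=M=1$ and $L=\sqrt{2T/\mu}$, which is within a factor $\sqrt2$ of the best general gain. To see this, take the scalar model $\hat y_t=w_t$ with labels $y_t=w_0\ne w^*$. The learner never moves, and $\psi_t=1/(1+\epsilon-\beta^{t+1})$. The assumptions hold with $\mu=T/(1+\epsilon)^2$ and $\overline\delta=\psi_0|e_0|$. Letting $t\to\infty$ in (1) forces $L\ge1+\epsilon-\beta$, which tends to $\sqrt{T/\mu}$ as $\beta\to0$.

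**The mismatch.** We argue along one trajectory, so $\psi_t$, $a_t$ and $\delta_t$ may depend on the state in any way. As in the original result, the bound $\overline\delta$ is a hypothesis and must be verified separately for a given model.

## 4 Related work

The only earlier proof of this particular statement that we know is the original one. However, (2) is a least-mean-squares (LMS) recursion with a variable gain, and the stability of such recursions under persistent excitation is classical. We compare our argument with the two standard routes and then identify the ideas it borrows.

### 4.1 Lyapunov decrease and observability (∼ dissipate, then transfer the excitation)

The proof of Pylorof and Garcia belongs to a long tradition in adaptive identification (Anderson, 1977; Weiss and Mitra, 1979; Anderson and Johnson, 1982). Chitour et al. (2020) study the sharpness of the continuous-time rates. In this approach, one first shows that each step dissipates a quantity evaluated at the current iterate. A second argument shows that these quantities together dominate the error at one fixed time.

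Our proof has neither a one-step decrease nor a lower bound on the residual energy. What remains of the drift analysis is a triangle inequality followed by Cauchy–Schwarz, and the resulting term cancels without affecting the rate. The classical route can also handle step sizes that do not shrink with $T$, which lie outside both (3) and (6).

### 4.2 Averaging (∼ expand the product, then add the inputs)

One can instead expand $\prod_j(I-a_j\psi_j\psi_j^{\mathsf T})$ to first order and add the mismatch by variation of constants (see Anderson et al., 1986, for averaging methods). Bounding each input by $\eta MK\overline\delta$ gives a gain of order $MTK/(m\mu)$. For small $\eta$, this exceeds $L_0$ by a factor of order $\sqrt{TK^2/\mu}\ge\sqrt d$. That argument therefore yields the form (1) but not the original constants, whereas Lemma 2 yields both at once.

### 4.3 Implicit steps and energy identities

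The closest work in method is Mishchenko et al. (2020). They analyze an epoch of a shuffled gradient method as an approximate implicit step, measuring deviations from the last iterate of the epoch. We take this idea from them, and their Theorems 2 and 3 have a step size restriction of the same form as (3). Their results concern repeated passes over a fixed finite sum, whereas the directions, gains and mismatches here need never repeat.

Completing a square to separate an error from a disturbance is also familiar from the $H^\infty$ analysis of LMS (Hassibi et al., 1996). Our contribution is to combine the two devices into (4), from which the whole residual-to-state bound follows.

## 5 Conclusion

The residual-to-state bound for observability-aware learning follows from one inequality anchored at the end of a window. The proof needs a single step size condition and gives no transient overshoot factor. Its gain depends only on $M/m$ and $T/\mu$. Since the core argument uses only the boundedness and excitation of the update directions, it applies to any other preconditioner with those two properties and a bounded mismatch.

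## References

B. D. O. Anderson. Exponential stability of linear equations arising in adaptive identification. *IEEE Transactions on Automatic Control*, 22, 1977.

B. D. O. Anderson and C. R. Johnson, Jr. Exponential convergence of adaptive identification and control algorithms. *Automatica*, 18, 1982.

B. D. O. Anderson, R. R. Bitmead, C. R. Johnson, Jr., P. V. Kokotović, R. L. Kosut, I. M. Y. Mareels, L. Praly, and B. D. Riedle. *Stability of Adaptive Systems: Passivity and Averaging Analysis*. MIT Press, 1986.

Y. Chitour, P. Mason, and D. Prandi. Worst exponential decay rate for degenerate gradient flows subject to persistent excitation. arXiv:2006.02935, 2020.

B. Hassibi, A. H. Sayed, and T. Kailath. $H^\infty$ optimality of the LMS algorithm. *IEEE Transactions on Signal Processing*, 44, 1996.

K. Mishchenko, A. Khaled, and P. Richtárik. Random reshuffling: Simple analysis with vast improvements. *Advances in Neural Information Processing Systems*, 2020. arXiv:2006.05988.

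D. Pylorof and H. E. Garcia. Closing the loop in learning with missing data. arXiv:2608.09030, 2026.

A. Weiss and D. Mitra. Digital adaptive filters: Conditions for convergence, rates of convergence, effects of noise and errors arising from the implementation. *IEEE Transactions on Information Theory*, 25, 1979.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

(a) The matrix $S_t$ is a convex combination of $S_{t-1}$ and $g_tg_t^{\mathsf T}$, so $0\preceq S_t\preceq G^2I$ by induction. Adding $\epsilon I$ gives the bounds on $B_t$, and hence the bound on $\psi_t$.

(b) For a unit vector $x$, write $\psi_j^{\mathsf T}x=g_j^{\mathsf T}P_tx+g_j^{\mathsf T}(P_j-P_t)x$. The triangle inequality in $\mathbb R^T$ and Assumption 4 give

$$
\Big(\sum_{j=t-T+1}^t(\psi_j^{\mathsf T}x)^2\Big)^{1/2}\ge\sqrt{\lambda_g}\,\|P_tx\|-G\nu_T\ge\frac{\sqrt{\lambda_g}}{\overline b}-G\nu_T>0.\qquad\blacksquare
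$$

### A.2 Proof of Lemma 2

All sums run from $s$ to $t-1$. Put $z_j:=\psi_j^{\mathsf T}e_t$ and $\sigma:=\sum_j a_j\le\eta MT$. By (2), $e_s=e_t+\sum_j a_jr_j\psi_j$. Squaring and discarding $\|e_s-e_t\|^2$ gives

$$
V_s-V_t\ \ge\ 2\sum_j a_jr_jz_j\ =\ \sum_j a_jz_j^2+\sum_j a_jr_j^2-\sum_j a_j(r_j-z_j)^2. \tag{7}
$$

By Assumption 3 and (2),

$$
|r_j-z_j|=|\delta_j+\psi_j^{\mathsf T}(e_j-e_t)|\le\overline\delta+K^2\sum_i a_i|r_i|.
$$

Cauchy–Schwarz gives $(\sum_i a_i|r_i|)^2\le\sigma\sum_i a_ir_i^2$. Together with $(x+y)^2\le2x^2+2y^2$, this yields

$$
\sum_j a_j(r_j-z_j)^2\le2\sigma\overline\delta^{\,2}+2\sigma^2K^4\sum_j a_jr_j^2 .
$$

Since $2\sigma^2K^4\le1$ by (3), the last term is absorbed by the middle sum on the right of (7). Hence $V_s-V_t\ge\sum_j a_jz_j^2-2\sigma\overline\delta^{\,2}$, and (4) follows from $a_j\ge\eta m$ and $\sigma\le\eta MT$. $\blacksquare$

### A.3 Proof of Proposition 1

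By Lemma 1(b), Assumption 5 holds in either case. Taking its trace gives $d\mu\le TK^2$, so $c:=\eta m\mu\le\eta MTK^2<1$. The last term of (4) equals $cL^2\overline\delta^{\,2}$. Put $U_t:=V_t-L^2\overline\delta^{\,2}$.

- For $t<T$, inequality (4) with $s=0$ gives $U_t\le V_0$, because $c<1$.
- For $t\ge T$, inequality (4) with $s=t-T$ and Assumption 5 give $(1+c)V_t\le V_{t-T}+cL^2\overline\delta^{\,2}$. Equivalently, $(1+c)U_t\le U_{t-T}$.

Therefore $U_t\le(1+c)^{-\lfloor t/T\rfloor}V_0$, which is (5). Taking square roots gives (1). $\blacksquare$

### A.4 Proof of Corollary 1

The second entry of (6), together with $d\mu\le TK^2$ and $m\le M$, gives

$$
\eta MTK^2<\frac{m\mu}{4MTK^2}\le\frac{m}{4Md}\le\frac14 ,
$$

so (3) holds. The same entry gives $0<\theta\le\mu/2$, and thus $0<\alpha\theta\le c/8$, where $c=\eta m\mu<1$. Consequently,

$$
q^2=\frac1{1+c}\le1-\frac c2\le q_0^2<1,\qquad A=1\le A_0,\qquad L_0^2\ge\frac{\gamma_0T}{\alpha\theta}\ge\frac{8M^2T}{m^2\mu}\ge4L^2.\qquad\blacksquare
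$$
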